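# A Short Proof of Time Consistency in Multistage Utility Preference Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the multistage maximin model of Liu, Chen and Xu, in which the utility function at each stage is only known to lie in a set that depends on historical data. Their main theorem states that the model is time consistent and can be solved by a recursive formula. We give a short, self-contained proof. One elementary lemma supplies both the worst-case utility functions and the optimal decisions, and one telescoping identity then yields all the assertions. No interchangeability principle, selection theorem or stability theorem is quoted, and the Lipschitz conditions of the original theorem are relaxed to continuity.

**Key words:** preference robust optimization, state-dependent utility, time consistency, dynamic programming, measurable selection

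## 1. Introduction

An expected utility model requires a utility function, but a decision maker (DM) can usually supply only partial information about it. Preference robust optimization (PRO) responds by evaluating each decision with the least favourable utility function compatible with that information, see Armbruster and Delage [2] and Hu and Mehrotra [10]. When decisions are made over several stages, one must also ask whether a plan that is optimal at the outset remains optimal later. For ambiguous probability distributions, the answer is tied to rectangularity of the ambiguity set, see Epstein and Schneider [7] and Iyengar [11].

Liu, Chen and Xu [14] take up this question for ambiguous utility functions. They show in [14, Theorem 1] that the multistage model with history-dependent ambiguity sets is time consistent and satisfies a dynamic programming equation. Their proof has four layers: an interchangeability principle on Polish spaces, a version of it for utility functions, rectangularity, and a backward induction that applies the principle again to the decisions. It draws on six measurability results from Aubin and Frankowska [3] and a stability theorem of Klatte [12].

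Later work treats related models. Wu, Xu and Zheng [18] study ambiguous spectral risk preferences and adopt a nested formulation from the start. Haskell [8] derives a Bellman recursion for history-dependent preferences with finitely many exogenous states. Šmíd [17], extending Shapiro [15], gives dynamic programming equations for general decomposable criteria. We have not found a second proof of [14, Theorem 1].

The contributions of this paper are as follows.

First, we reduce the measurability questions to one lemma with a direct proof. Its statement is classical: it combines the maximum theorem of Berge with the measurable maximum theorem [1, Theorems 17.31 and 18.19]. The latter is usually proved through the Kuratowski–Ryll-Nardzewski theorem [13] and Castaing representations. Here it follows from one equivalence and one rule for deleting open sets. The idea of selecting a point by shrinking a compact set along a countable family is old, see for instance Sion [16].

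Second, we avoid interchanging optimization and expectation stage by stage. We solve the recursion first and then show that the robust value of any policy equals the recursive value minus its expected total regret. This is the verification method of stochastic control, see Dubins and Savage [6], Hernández-Lerma and Lasserre [9] and Dommel and Pichler [5], and see Bäuerle and Glauner [4] for decision rules of an adversary. What we add is the observation that these two elementary ingredients prove the whole theorem.

Third, the proof gives slightly more than the original statement. It needs no Lipschitz constants and no convexity, and it produces a policy that is optimal at every history.

Section 2 describes the model, Section 3 states the results and Section 4 concludes. All proofs are in the Electronic Companion.

## 2. The multistage PRO model

We first fix notation. Let $\xi_1,\dots,\xi_T$ be random vectors, and call $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ a history. Similarly, $x_{[t]}=(x_1,\dots,x_t)$ collects the decisions $x_s\in\mathbb R^{n_s}$. Both are empty for $t=0$. Measurability in a history means Borel measurability.

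Fix regular conditional distributions of each $\xi_t$ given $\xi_{[t-1]}$, and let $\mathbb E_{t-1}$ denote iterated integration of $\xi_t,\dots,\xi_T$ against them. Thus $\mathbb E_{t-1}$ is the conditional expectation given $\xi_{[t-1]}$, and $\mathbb E_0=\mathbb E$. It is defined, and obeys the tower property, at every history.

A real function $g(y,\eta)$, with $y\in\mathbb R^k$ and $\eta$ in a measurable space, is *Carathéodory* if it is continuous in $y$ and measurable in $\eta$. It is then jointly measurable, being the limit of $g(\lfloor ny\rfloor/n,\eta)$. A set-valued mapping $K$ into a metric space is *measurable* if $\{\eta:K(\eta)\cap O\ne\emptyset\}$ is measurable for every open set $O$. Taking $O$ to be a ball shows that each distance $d(z,K(\eta))$ is then measurable in $\eta$.

### 2.1. Model

At stage $t$ the DM knows $\xi_{[t-1]}$, chooses $x_t\in\mathscr X_t(x_{[t-1]},\xi_{[t-1]})$ and receives the reward $h_t(x_t,\xi_t)$. The utility function lies in a set $\mathcal U_t(\xi_{[t-1]})\subset\mathbb U$. Here $\mathbb U$ is the set of continuous nondecreasing functions $\mathbb R\to[-M,M]$, for a constant $M$. We equip $\mathbb U$ with locally uniform convergence, which makes it a separable metrizable space.

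**Assumption 1.** The functions $h_t$ are continuous. The sets $\mathscr X_t$ and $\mathcal U_t$ are nonempty and measurable in $\xi_{[t-1]}$, and $\mathscr X_1$ is compact.

This is the setting of [14]. The uniform bound on the utility functions and the measurability of $\mathscr X_t$ are not listed in the theorem there, but are invoked in Steps 2 and 3 of its proof. Section EC.2 shows that the bound may be replaced by an integrable one, and that our topology covers both the uniform and the $L^p$ topology.

A *state-dependent utility* at stage $t$ is a function $\mathfrak u_t(a,\xi_{[t-1]})$, measurable in the history, such that $\mathfrak u_t(\cdot,\xi_{[t-1]})\in\mathcal U_t(\xi_{[t-1]})$ for all histories. Let $\mathfrak U_t$ be the set of these functions. The ambiguity set of [14, Definition 1] is $\mathfrak U_1\times\dots\times\mathfrak U_T$.

### 2.2. Sub-problems

Fix $t$, $x_{[t-1]}$ and $\xi_{[t-1]}$. A *policy from stage $t$* is a sequence $\boldsymbol x$ of measurable functions $\boldsymbol x_s=\boldsymbol x_s(\xi_{[s-1]})$, $s=t,\dots,T$. It is *feasible* if $\boldsymbol x_s\in\mathscr X_s(\boldsymbol x_{[s-1]},\xi_{[s-1]})$ for all $s\ge t$ along every continuation of $\xi_{[t-1]}$, where the first $t-1$ decisions are the given ones. Its robust value is

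$$
J_t(\boldsymbol x)=\inf_{\mathfrak u_t\in\mathfrak U_t,\dots,\mathfrak u_T\in\mathfrak U_T}\ \mathbb E_{t-1}\Big[\sum_{s=t}^T\mathfrak u_s\big(h_s(\boldsymbol x_s,\xi_s),\xi_{[s-1]}\big)\Big].
$$

The sub-problem at stage $t$ is

$$
V_t(x_{[t-1]},\xi_{[t-1]})=\sup\{J_t(\boldsymbol x):\boldsymbol x\text{ is feasible}\},\tag{1}
$$

and we put $V_{T+1}=0$. For $t=1$, problem (1) is the model (MS-PRO-SD) of [14].

A feasible policy $\boldsymbol x$ from stage 1 is *optimal at* $\xi_{[t-1]}$ if its tail $(\boldsymbol x_t,\dots,\boldsymbol x_T)$ solves (1) for that history and for the decisions that $\boldsymbol x$ has made along it.

## 3. Time consistency

### 3.1. Measurable optimal solutions

The worst-case utility function and the best decision are both optimizers of a continuous function over a compact set that depends on parameters. The next lemma serves for both.

**Lemma 1.** *Let $Z$ be a separable metric space. For $y\in\mathbb R^k$ and $\eta$ in a measurable space, let $K(y,\eta)\subset Z$ be nonempty and compact, continuous in $y$ for the Hausdorff distance, and measurable in $\eta$. Let $f(z,y,\eta)$ be real-valued, continuous in $(z,y)$ and measurable in $\eta$. Then*

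$$
m(y,\eta)=\min_{z\in K(y,\eta)}f(z,y,\eta)
$$

*is Carathéodory, and the minimum is attained at a point $\zeta(y,\eta)$ that is jointly measurable in $(y,\eta)$.*

### 3.2. Time consistency of (MS-PRO-SD)

We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold. Suppose that, for $t=2,\dots,T$ and every history,*

- *(a) $\mathcal U_t(\xi_{[t-1]})$ is compact;*
- *(b) $\mathscr X_t(x_{[t-1]},\xi_{[t-1]})$ is compact and is continuous in $x_{[t-1]}$ for the Hausdorff distance.*

*Then the following assertions hold.*

*(i) The supremum in (1) is attained, and for $t=1,\dots,T$,*

$$
V_t(x_{[t-1]},\xi_{[t-1]})=\max_{x_t\in\mathscr X_t(x_{[t-1]},\xi_{[t-1]})}\ \inf_{u\in\mathcal U_t(\xi_{[t-1]})}\mathbb E_{t-1}\big[u(h_t(x_t,\xi_t))+V_{t+1}(x_{[t]},\xi_{[t]})\big].\tag{2}
$$

*In particular, recursion (2) computes the optimal value $V_1$ of (MS-PRO-SD).*

*(ii) Some optimal policy of (MS-PRO-SD) is optimal at every history of every stage.*

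*(iii) Every optimal policy of (MS-PRO-SD) is optimal at almost every history of every stage.*

Theorem 1 contains [14, Theorem 1]. That theorem assumes (a) and (b) together with Lipschitz conditions on the utility functions, the rewards and the feasible set mappings. As there, $\mathcal U_1$ need not be compact.

**Remark 1.** Assertion (iii) is time consistency. On a scenario tree with positive probabilities it holds at every node. Definition 2 of [14] is worded for arbitrary histories, but for general distributions and arbitrary optimal policies it has to be read almost surely, see Section EC.3. Assertion (ii) is the version that holds without exceptional histories.

## 4. Concluding remarks

In this paper, we derive the recursion and the time consistency of (MS-PRO-SD) from Lemma 1 and the identity (EC.3). Beyond elementary properties of compact sets, the proof uses only bounded convergence and Fubini's theorem.

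The product form of the ambiguity set enters at a single point, equation (EC.2), where the worst case is chosen separately at each stage and history. This choice is unavailable for state-independent utility functions, for which [14] gives a counterexample to time consistency. On the other hand, Lemma 1 lets the compact set move with the parameter. The same proof therefore applies when $\mathcal U_t$ also depends on the past decisions, continuously for the Hausdorff distance.

# Electronic Companion

## EC.1. Proofs

### EC.1.1. Proof of Lemma 1

**Step 1: continuity.** Fix $y$, $\eta$ and $\varepsilon>0$. Since $K(y,\eta)$ is compact, there is $\delta>0$ such that $|f(z',y',\eta)-f(z,y,\eta)|<\varepsilon$ whenever $z\in K(y,\eta)$, $d(z,z')<\delta$ and $\|y-y'\|<\delta$. For $y'$ close to $y$, every point of either $K(y,\eta)$ or $K(y',\eta)$ is within $\delta$ of a point of the other. Hence $|m(y',\eta)-m(y,\eta)|\le\varepsilon$.

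**Step 2: measurability.** Write $p=(y,\eta)$. For fixed $z$, the functions $f(z,p)$ and $d(z,K(p))$ are Carathéodory, hence measurable in $p$. For a closed set $F\subset Z$, let $D_F$ be a countable dense subset of $F$. Let $m_F(p)$ be the minimum of $f(\cdot,p)$ over $K(p)\cap F$, with $\min\emptyset=+\infty$. For every real $c$,

$$
m_F(p)\le c\iff\inf_{z\in D_F}\big\{d(z,K(p))+(f(z,p)-c)_+\big\}=0.\tag{EC.1}
$$

The forward implication follows from continuity in $z$. Conversely, a sequence along which the braces tend to zero approaches the compact set $K(p)$. It therefore has a cluster point in $K(p)\cap F$, at which $f\le c$. By (EC.1), every $m_F$ is measurable, including $m=m_Z$.

**Step 3: selection.** Let $O_1,O_2,\dots$ be a countable base of open sets of $Z$. Given $p$, start from $F_0=Z$ and delete each $O_i$ in turn if this does not raise the minimum:

$$
F_i=\begin{cases}F_{i-1}\setminus O_i&\text{if }m_{F_{i-1}\setminus O_i}(p)=m(p),\\ F_{i-1}&\text{otherwise.}\end{cases}
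$$

The minimizers of $f(\cdot,p)$ over $K(p)$ that lie in $F_i$ form a decreasing sequence of nonempty compact sets. Let $\zeta(p)$ be a common point.

If $O_i$ is deleted, then $\zeta(p)\notin O_i$. If it is kept, then all minimizers in $F_{i-1}$ lie in $O_i$, so $\zeta(p)\in O_i$. Thus $\zeta^{-1}(O_i)$ is the set of $p$ for which $O_i$ is kept. This set is a Boolean combination of the finitely many measurable sets $\{m_F=m\}$, where $F$ is the complement of a union of some of $O_1,\dots,O_i$. Hence $\zeta$ is measurable. $\square$

### EC.1.2. Proof of Theorem 1

**Step 1: solving the recursion.** Put $W_{T+1}=0$ and define, for $t=T,\dots,1$,

$$
\begin{aligned}
r_t(x_t,\xi_{[t-1]})&=\inf_{u\in\mathcal U_t(\xi_{[t-1]})}\mathbb E_{t-1}\big[u(h_t(x_t,\xi_t))\big],\\
Q_t(x_{[t]},\xi_{[t-1]})&=r_t(x_t,\xi_{[t-1]})+\mathbb E_{t-1}\big[W_{t+1}(x_{[t]},\xi_{[t]})\big],\\
W_t(x_{[t-1]},\xi_{[t-1]})&=\max_{x_t\in\mathscr X_t(x_{[t-1]},\xi_{[t-1]})}Q_t(x_{[t]},\xi_{[t-1]}).
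\end{aligned}
$$

The expectation in the first line is measurable in the history, and is continuous in $(u,x_t)\in\mathbb U\times\mathbb R^{n_t}$ by bounded convergence. For $t\ge2$, apply Lemma 1 with $Z=\mathbb U$ and $y=x_t$. It shows that $r_t$ is Carathéodory and that the infimum is attained at a measurable $\hat u_t(x_t,\xi_{[t-1]})$.

If $t\ge2$ and $W_{t+1}$ is bounded and Carathéodory, then so is $Q_t$, again by bounded convergence. Apply Lemma 1 with $Z=\mathbb R^{n_t}$, $y=x_{[t-1]}$ and $f=-Q_t$. It shows that $W_t$ is bounded and Carathéodory, with a measurable maximizer $\hat x_t(x_{[t-1]},\xi_{[t-1]})$. By induction this holds for all $t\ge2$.

Finally, $Q_1$ is an infimum of continuous functions of $x_1$, so it is upper semicontinuous. It attains its maximum on $\mathscr X_1$ at some $\hat x_1$.

**Step 2: the value of a policy.** Let $\boldsymbol x$ be feasible for (1), and evaluate $r_s$, $Q_s$ and $W_s$ along it. For every $\mathfrak u_s\in\mathfrak U_s$,

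$$
\mathbb E_{s-1}\big[\mathfrak u_s(h_s(\boldsymbol x_s,\xi_s),\xi_{[s-1]})\big]\ge r_s.
$$

For $s\ge2$, equality holds for the element of $\mathfrak U_s$ given by $\mathfrak u_s(\cdot,\xi_{[s-1]})=\hat u_s(\boldsymbol x_s,\xi_{[s-1]})$. For $s=1$, the infimum of the left-hand side is $r_1$ by definition. Since the $\mathfrak u_s$ are chosen independently of one another, the tower property gives

$$
J_t(\boldsymbol x)=\mathbb E_{t-1}\Big[\sum_{s=t}^T r_s\Big].\tag{EC.2}
$$

Define the regret $\Delta_s=W_s-Q_s$, which is nonnegative by feasibility. Then $r_s=W_s-\mathbb E_{s-1}[W_{s+1}]-\Delta_s$, so the sum in (EC.2) telescopes:

$$
J_t(\boldsymbol x)=W_t(x_{[t-1]},\xi_{[t-1]})-\mathbb E_{t-1}\Big[\sum_{s=t}^T\Delta_s\Big].\tag{EC.3}
$$

**Step 3: conclusion.** The greedy policy $\boldsymbol x_s=\hat x_s(\boldsymbol x_{[s-1]},\xi_{[s-1]})$, $s=t,\dots,T$, is measurable and feasible, and all its regrets vanish. By (EC.3) it solves (1), and $V_t=W_t$. The definition of $W_t$ is then recursion (2), because $V_{t+1}$ does not involve $u$. This proves (i).

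Identity (EC.3) now shows that a feasible policy from stage 1 is optimal at $\xi_{[t-1]}$ exactly when $\mathbb E_{t-1}[\sum_{s\ge t}\Delta_s]=0$ there. The greedy policy from stage 1 satisfies this at every history, which proves (ii). Any optimal policy has $\mathbb E[\sum_{s\ge1}\Delta_s]=0$. The nonnegative function $\mathbb E_{t-1}[\sum_{s\ge t}\Delta_s]$ then has mean zero and vanishes almost surely, which proves (iii). $\square$

## EC.2. Other topologies and bounds

This section is not needed for Theorem 1. It shows that other readings of the setting of [14] are covered as well.

**Topology.** In [14], utility functions are compared in $L^p$ and in the uniform norm. For nondecreasing $u,v$ and $\delta>0$, the value $v(a)$ lies between the averages of $v$ over $[a-\delta,a]$ and $[a,a+\delta]$. Hence

$$
|v(a)-u(a)|\le u(a+\delta)-u(a-\delta)+\frac1\delta\int_{a-\delta}^{a+\delta}|v-u|.
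$$

So in $\mathbb U$ even local $L^1$ convergence implies locally uniform convergence, and our topology is no finer than either of the two. Compactness of a set and measurability of a set-valued mapping both pass to coarser topologies. The normalized utility functions on an interval in [14, Section 4] are included by extending them as constants.

**Bounds.** Let $\mathbb U$ consist of all continuous nondecreasing functions. Suppose only that $|u|\le M_t(\xi_{[t-1]})$ for $u\in\mathcal U_t(\xi_{[t-1]})$, where the $M_t$ are finite, measurable and integrable. Put $B_t=\mathbb E_{t-1}[\sum_{s\ge t}M_s]$.

In the definition of $r_t$, truncate $u$ to $[-M_t,M_t]$, which changes nothing on $\mathcal U_t$. Set $Q_t=0$ on the null set of histories where $B_t=\infty$. Then $|W_t|\le B_t$, and a history with $B_t<\infty$ is almost surely followed by one with $B_{t+1}<\infty$. With dominated convergence in place of bounded convergence, the proof gives Theorem 1 on the histories where $B_t<\infty$.

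## EC.3. An example on null histories

Let $T=2$, let $\xi_1$ be uniform on $[0,1]$, and take $\mathscr X_1=\{0\}$, $\mathscr X_2=[0,1]$, $h_1=0$ and $h_2(x_2,\xi_2)=x_2$. Let both ambiguity sets consist of the single function $u(a)=\min\{1,a_+\}$. All hypotheses of [14, Theorem 1] hold.

Consider the policy with $\boldsymbol x_2(\xi_1)=1$ for $\xi_1\ne\frac12$ and $\boldsymbol x_2(\frac12)=0$. It has value $1$ and is optimal. At the history $\xi_1=\frac12$, however, its tail has value $0$, while the sub-problem has value $1$. Thus "almost every" cannot be replaced by "every" in Theorem 1(iii).
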